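# Periodic Solutions of Bellman's Equation and the Optimal Cost of Affine Monotonic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study finite-state affine monotonic models of dynamic programming, a class that contains stochastic shortest path problems with exponential cost. We assume a compactness condition and the existence of one contractive policy. Bertsekas showed that the optimal cost function may then fail to solve Bellman's equation, and we ask what relation between the two survives. When policies may be randomized, we show that, after deletion of some trivially costless states, the optimal cost function is the upper envelope of the periodic points of the Bellman operator that satisfy an explicit boundary condition. When they may not, we show that it lies between two solutions of Bellman's equation that differ by a factor of at most the number of states and are joined by a curve of solutions. Hence it solves the equation whenever there are at most countably many nonnegative solutions. If the cost is defined by a lower limit and the terminal cost is positive, the optimal cost function is the lower envelope of a single periodic orbit, with or without randomization. For finite control sets and rational data, we give a linear program that computes the optimal cost over randomized policies exactly, and we prove that comparing this cost with a given rational number is EXPTIME-complete.

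## I. Introduction

We study the optimal cost function of the affine monotonic model of dynamic programming (DP for short), in the finite-state form analyzed by Bertsekas [1]. A stationary policy $\mu$ acts on cost vectors through a mapping $T_\mu J=b_\mu+A_\mu J$ with nonnegative coefficients, and the cost of a policy is the upper limit of its finite horizon costs. The main example is the stochastic shortest path problem (SSP for short) with exponential cost, treated earlier by Denardo and Rothblum [4] and Patek [5].

Suppose that some policy is contractive and that a compactness condition holds. It is shown in [1] that the optimal cost over contractive policies is the largest nonnegative solution of Bellman's equation $J=TJ$. The optimal cost $J^*$ over all policies need not be a solution at all. The counterexample goes back to Bertsekas and Yu [2]; see also [3]. In this generality, [1] locates $J^*$ only between the smallest and the largest solution, which can be arbitrarily far apart. This suggests a question: *when $J^*$ is not a fixed point of $T$, can it still be recovered from $T$ and the terminal cost?*

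Under the same two assumptions, for a model with $n$ states, we obtain the following answers.

1. For randomized policies, it can. After a simple reduction, the optimal cost is the pointwise maximum of the periodic points of $T$ that satisfy a boundary condition (Prop. 4).
2. For nonrandomized policies, it cannot (Example 2), but it can up to a factor $n$. There are solutions $J^-\le J^*\le J^+\le nJ^-$, joined by a curve of solutions (Prop. 6). A factor $n-1$ can be necessary (Example 1).
3. If the upper limit is replaced by a lower limit and the terminal cost is positive, randomization makes no difference. The optimal cost is then the pointwise minimum over one periodic orbit (Prop. 7).
4. For finite control sets and rational data, the optimal cost over randomized policies is rational. It can be computed in time $e^{O(\sqrt{n\log n})}$ times a polynomial in the input size, and its threshold problem is EXPTIME-complete (Props. 8 and 9).

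The closest earlier theory concerns criteria in which the finite horizon costs are averaged or discounted, so that their oscillations disappear. For finite control sets, see Blackwell [6], Veinott [7], and, for nonnegative matrices, Rothblum [8]. Denardo and Rothblum [9] examined the role of periodicity in overtaking optimality. Our $J^-$ is the counterpart of the optimal bias of this theory, and for finite additive cost models the aperiodic case of Prop. 6(c) is essentially classical. The description of a long-run value as a largest subsolution, subject to constraints from invariant measures, appears in different forms in Hordijk and Kallenberg [10], Davini, Fathi, Iturriaga, and Zavidovique [11], and Renault and Venel [12]. We adapt this idea to a criterion that retains the oscillations. The value then becomes a nonlinear function of the initial distribution, and no single solution represents it.

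The asymptotic periodicity of value iteration (VI for short) was established for Markovian decision problems by Schweitzer and Federgruen [13], and in more general settings by Akian and Gaubert [14] and by Akian, Gaubert, Lemmens, and Nussbaum [15]. We use the theorem of [15], and our Prop. 3 adapts the arguments of [13], [14]. Qualitative and safety questions about sequences of state distributions are studied in [16], [17]. Balaji et al. [18] proved EXPTIME-completeness for finite horizon problems with the horizon written in binary. In our problem no horizon is part of the input.

Section II describes the model and develops the tools. Section III treats randomized policies, and Section IV treats nonrandomized policies and the lower limit criterion. Section V deals with computation.

We write $\Re^n_+$ for the nonnegative orthant, $e$ for the vector of ones, $e_i$ for the $i$th unit vector, and a prime for transposition. Inequalities, limits, maxima, and minima of vectors are taken componentwise. The symbol $[S]$ equals 1 if the statement $S$ holds and 0 otherwise.

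## II. Problem Formulation

The states are $1,\ldots,n$. At state $i$ there is a nonempty control set $U(i)$, and for $u\in U(i)$ we are given nonnegative scalars $b(i,u)$ and $A_{ij}(u)$. A *rule* $\mu$ selects a control $\mu(i)\in U(i)$ at each state. It determines a vector $b_\mu$, a matrix $A_\mu$, and the mapping $T_\mu J=b_\mu+A_\mu J$. The Bellman operator on $\Re^n_+$ is

$$(TJ)(i)=\inf_{u\in U(i)}\Big[b(i,u)+\sum_{j}A_{ij}(u)J(j)\Big].\tag{1}$$

A *solution* is a vector $J\in\Re^n_+$ with $J=TJ$. A *periodic solution* is a vector $J\in\Re^n_+$ with $J=T^pJ$ for some $p\ge1$.

We fix a terminal cost $\bar J\in\Re^n_+$. A policy is a sequence of rules $\pi=\{\mu_0,\mu_1,\ldots\}$, with cost

$$J_\pi=\limsup_{N\to\infty}T_{\mu_0}\cdots T_{\mu_{N-1}}\bar J.$$

We write $J_\mu$ for the cost of $\{\mu,\mu,\ldots\}$, and $J^*=\inf_\pi J_\pi$. In the multiplicative cost SSP problem, with termination state $t$, we have $\bar J=e$, $A_{ij}(u)=p_{ij}(u)h(i,u,j)$, and $b(i,u)=p_{it}(u)h(i,u,t)$. The exponential cost problem is the case $h>0$.

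A *randomized rule* $\nu$ selects a finitely supported distribution on each $U(i)$. Its data $b_\nu,A_\nu,T_\nu$ are obtained by averaging row by row. A randomized policy $\{\nu_0,\nu_1,\ldots\}$ and a vector $x\in\Re^n_+$ generate a *trajectory*

$$x_0=x,\qquad x_{k+1}'=x_k'A_{\nu_k},\qquad g_k=x_k'b_{\nu_k},$$

and we have

$$x'T_{\nu_0}\cdots T_{\nu_{N-1}}J=\sum_{k<N}g_k+x_N'J.\tag{2}$$

We define

$$V(x)=\inf\Big[\sum_{k=0}^\infty g_k+\limsup_{N\to\infty}x_N'\bar J\Big],\tag{3}$$

where the infimum is over trajectories from $x$, and we call the bracket the cost of the trajectory. The optimal cost over randomized policies is $J_R^*(i)=V(e_i)$.

Clearly $J_R^*\le J^*$. Equality holds if, for each $i$, the set of vectors $(b(i,u),A_{i1}(u),\ldots,A_{in}(u))$ is convex, as in the randomized formulation of [1]. Since $T\le T_\nu$, every trajectory satisfies

$$x_k'T^mJ\le g_k+\cdots+g_{k+m-1}+x_{k+m}'J,\qquad J\in\Re^n_+.\tag{4}$$

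### A. Assumptions and Basic Properties

A stationary policy $\mu$ is *contractive* if $A_\mu^N\to0$. Our first two assumptions are those of [1].

**Assumption 1.** Some stationary policy is contractive.

**Assumption 2 (Compactness and Continuity).** Each $U(i)$ lies in a metric space, and $b(i,\cdot)$ and $A_{ij}(\cdot)$ are continuous on it. For each $J\in\Re^n_+$, the bracket in (1) has compact sublevel sets as a function of $u$.

Let $\hat J$ be the infimum of $J_\mu$ over contractive $\mu$. We use two facts from [1], Props. 1 and 6: the infimum in (1) is attained, and $\hat J$ is a solution. We set

$$X_+=\{i\mid \hat J(i)>0\}.$$

For contractive $\mu$ we have $T^kJ\le T_\mu^kJ\to J_\mu$. Thus all orbits of $T$ are bounded, and $J\le T^pJ$ implies $J\le\hat J$.

The mapping $T$ is monotone and concave, and

$$T(sJ)\ge sTJ\ \ (0\le s\le1),\qquad T(sJ)\le sTJ\ \ (s\ge1).\tag{5}$$

It is also continuous on $\Re^n_+$. Upper semicontinuity follows from (1). Lower semicontinuity follows from (5), because $J_k\to J$ implies $J_k\ge sJ$ eventually, for each $s\in(0,1)$.

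Call a set $Y$ of states *costless* if each $i\in Y$ has $\bar J(i)=0$ and has a control $u$ with $b(i,u)=0$ and $A_{ij}(u)=0$ for all $j\notin Y$.

**Assumption 3 (Reduced Form).** There is no nonempty costless set.

This holds whenever $\bar J>0$, and hence for all multiplicative cost problems. In general it involves no loss. The union $Y$ of all costless sets is costless, and using the corresponding controls on $Y$ can only lower each finite horizon cost. The optimal costs therefore vanish on $Y$. Elsewhere they equal those of the *reduced model*, obtained by deleting the rows and columns in $Y$, which satisfies Assumptions 1–3. Moreover, $T$ preserves the set of vectors that vanish on $Y$, and acts on it as the reduced operator. So solutions and periodic solutions of the reduced model, extended by zero, are solutions and periodic solutions of the original one.

**Proposition 1 (Boundedness).** *Let Assumptions 1–3 hold. There is a vector $\omega>0$ such that every trajectory satisfies*

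$$x_k'\omega\le\sum_{l=k}^{k+n-1}(g_l+x_l'\bar J).\tag{6}$$

*In particular, trajectories of finite cost are bounded.*

*Proof.* Let $\omega_0=0$ and $\omega_{m+1}=\bar J+T\omega_m$. This sequence is nondecreasing, so its zero sets $Y_m$ are nonincreasing. If $Y_{m+1}=Y_m$, attainment in (1) shows that $Y_m$ is costless, and hence empty. Thus $\omega=\omega_n$ is positive. By (4),

$$x_k'\omega_{m+1}\le x_k'\bar J+g_k+x_{k+1}'\omega_m,$$

and (6) follows by induction. ∎

### B. Free Cycles and the Boundary Condition

A *free cycle of length $p$* is a sequence $y_0,\ldots,y_{p-1},y_p=y_0$ in $\Re^n_+$ for which there are randomized rules $\nu_r$ with

$$y_r'b_{\nu_r}=0,\qquad y_r'A_{\nu_r}\le y_{r+1}',\qquad r=0,\ldots,p-1.$$

Repeating these rules from $y_0$ gives a trajectory with $g_k=0$ and $x_k\le y_{k\bmod p}$. Therefore

$$V(y_0)\le\max_r y_r'\bar J.\tag{7}$$

We denote by $S_p$ the set of $J\in\Re^n_+$ that satisfy $J\le T^pJ$ and the *boundary condition*

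$$y_0'J\le\max_r y_r'\bar J\quad\text{for every free cycle of length }p.\tag{8}$$

Part (a) below shows that $S_p$ depends only on $T$ and $\bar J$.

**Proposition 2 (Properties of Free Cycles).** *Let Assumptions 1–3 hold.*

*(a) A sequence $y_0,\ldots,y_p=y_0$ in $\Re^n_+$ is a free cycle if and only if $y_r'TJ\le y_{r+1}'J$ for all $r$ and all $J\in\Re^n_+$.*

*(b) If $J\in S_p$, then $x'J\le V(x)$ for all $x\in\Re^n_+$. If $J\in S_1$, and $T_\mu^N\bar J$ is bounded with Cesàro limit $M_\mu$, then $J\le M_\mu$.*

*(c) There is $\kappa>0$ with $\kappa\hat J\in S_1$.*

*Proof.* (a) Necessity is clear. Conversely, suppose that $y'TJ\le z'J$ for all $J\in\Re^n_+$. Fix $J$, and for $s>0$ let $\mu_s$ attain $T(sJ)$. Then

$$y'b_{\mu_s}+s\,y'A_{\mu_s}J\le s\,z'J.$$

At states with $y(i)>0$, we have $b(i,\mu_s(i))\to0$ as $s\downarrow0$. By Assumption 2, these controls converge along a subsequence. We obtain a rule $\mu$ with $y'b_\mu=0$ and $y'A_\mu J\le z'J$.

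The set $K=\{A_\nu'y\mid y'b_\nu=0\}$ is thus nonempty, and it is convex and compact. If it missed $z-\Re^n_+$, strict separation would give $J\ge0$ with $\min_{w\in K}w'J>z'J$. We have just excluded this, so some $\nu$ has $y'b_\nu=0$ and $y'A_\nu\le z'$.

(b) Consider a trajectory from $x$ of finite cost. It is bounded by Prop. 1, so along a subsequence of integers $M$ the limits

$$y_r=\lim\frac1M\sum_{m<M}x_{mp+r},\qquad r=0,\ldots,p,$$

exist, and $y_p=y_0$. Since $g_k\to0$, averaging the one-step case of (4) and using (a) shows that this is a free cycle.

From $J\le T^{mp}J$ and (4) we get $x'J\le\sum_kg_k+x_{mp}'J$. Averaging over $m$ and using (8),

$$x'J\le\sum_kg_k+\max_r y_r'\bar J\le\sum_kg_k+\limsup_{N\to\infty}x_N'\bar J.$$

This proves the first assertion. In the setting of the second, the middle expression equals $x'M_\mu$.

(c) Choose $\kappa\in(0,1]$ with $n\kappa\hat J\le\omega$. By (5), $\kappa\hat J\le T(\kappa\hat J)$. If $y$ is a free cycle of length 1, then (6) gives $y'\omega\le n\,y'\bar J$, so (8) holds. ∎

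### C. Periodic Solutions

At a state $i\in X_+$, call a control $u$ *neutral* if

$$b(i,u)=0,\qquad \sum_jA_{ij}(u)\hat J(j)=\hat J(i).$$

Its *successors* are the states $j\in X_+$ with $A_{ij}(u)>0$. Given a nonempty set $E\subset X_+$, retain at each $i\in E$ the neutral controls whose successors all lie in $E$, and draw arcs from $i$ to these successors. Following [19], we call $E$ an *end component* if each of its states retains a control and the resulting graph is strongly connected.

The union of two intersecting end components is an end component, so the maximal ones are disjoint. Let $c$ be the least common multiple of the periods of their graphs, with $c=1$ if there are none. These periods sum to at most $n$, so Landau's bound on the order of a permutation gives

$$c\le e^{(1+o(1))\sqrt{n\log n}}.$$

We use the following theorem of [15]. If a self-mapping of $\Re^n_+$ is continuous, monotone, and satisfies (5), then each of its bounded orbits converges to a periodic orbit.

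**Proposition 3 (Asymptotic Periodicity of VI).** *Let Assumptions 1 and 2 hold. If $J\in\Re^n_+$ is positive on $X_+$, then*

$$\Lambda J=\lim_{k\to\infty}T^{kc}J$$

*exists, is a fixed point of $T^c$, and satisfies $\Lambda J\le\hat J$.*

*Proof.* By the cited theorem, $T^{kp}J\to\xi$ for some $p$ and some $\xi=T^p\xi$. It suffices to prove $T^c\xi=\xi$.

Label the orbit as $\xi_k$, $k\in\mathbb Z_p$, with $\xi_k=T\xi_{k+1}$. Since $J\ge s\hat J$ for some $s\in(0,1]$, we have $s\hat J\le\xi_k\le\hat J$. We will use the maximum principle for a finite stochastic matrix $Q$: a subharmonic function, that is, one with $\phi\le Q\phi$, is constant on each recurrent class and attains its maximum on one of them.

First let $E$ be a maximal end component. Randomize over its retained controls so that every arc has positive weight. Then $Q_{ij}=(A_\nu)_{ij}\hat J(j)/\hat J(i)$ is an irreducible stochastic matrix on $E$, and the ratios $\phi_k=\xi_k/\hat J$ satisfy $\phi_k\le Q\phi_{k+1}$.

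The chain $(i,k)\to(j,k+1)$ on $E\times\mathbb Z_p$ has a positive invariant distribution, so all its states are recurrent. Hence $\phi_k(i)=\phi_{k+1}(j)$ along every arc. Thus $k\mapsto\phi_k(i)$ is invariant under shifts by the length of any closed walk at $i$, and so under their greatest common divisor. It follows that

$$\xi_{k+c}=\xi_k\quad\text{on every end component}.\tag{9}$$

Next choose rules with $\xi_k=T_{\mu_k}\xi_{k+1}$. Consider the chain on $X_+\times\mathbb Z_p$ that moves from $(i,k)$ to $(j,k+1)$ with probability

$$A_{ij}(\mu_k(i))\,\xi_{k+1}(j)/\xi_k(i),$$

and to an absorbing state with the remaining probability $b(i,\mu_k(i))/\xi_k(i)$. The functions $\hat J(i)/\xi_k(i)$ and $\xi_{k+c}(i)/\xi_k(i)$, both set to 1 at the absorbing state, are subharmonic.

On a recurrent class other than the absorbing state, the controls used have $b=0$, and the first function is constant. These controls are therefore neutral, and the states $i$ occurring in the class form an end component. By (9), the second function equals 1 on every recurrent class, so it is at most 1 everywhere. Thus $\xi_{k+c}\le\xi_k$ for all $k$, and periodicity forces equality. ∎

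Sections III and IV use only the conclusion of Prop. 3, so there $c$ may be any positive integer for which that conclusion holds. In particular, we may take $c=1$ if VI converges from every vector of $\Re^n_+$.

## III. Case of Randomized Policies

We now show that $J_R^*$ is determined by the set

$$\mathcal P=\{J\in S_c\mid J=T^cJ\}$$

of periodic solutions that satisfy the boundary condition. The idea is that the principle of optimality, which fails for the vector $J_R^*$, holds for the convex function $V$. By duality it becomes an invariance property of a compact set of cost vectors.

**Proposition 4 (Envelope Formula).** *Let Assumptions 1–3 hold.*

*(a) For all $x\in\Re^n_+$,*

$$V(x)=\max_{J\in\mathcal P}x'J=\max_{J\in S_c}x'J.$$

*In particular,*

$$J_R^*(i)=\max_{J\in\mathcal P}J(i),\qquad i=1,\ldots,n.$$

*(b) We have $T\mathcal P=\mathcal P$ and $J_R^*\le TJ_R^*$.*

*Proof.* (a) We first represent $V$ as a support function. It is finite by Assumption 1, and it is monotone and positively homogeneous.

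It is also subadditive, by the mixing argument of Derman and Strauch [20]. Given trajectories $\{x_k\}$ and $\{\tilde x_k\}$, mix their rules at state $i$ and time $k$ in the proportion $x_k(i):\tilde x_k(i)$, arbitrarily if both vanish. This produces the trajectory $\{x_k+\tilde x_k\}$, with stage costs $g_k+\tilde g_k$.

Consequently $x\mapsto V(\max\{x,0\})$ is a finite sublinear function on $\Re^n$. It is the support function of the nonempty compact convex set

$$C=\{J\in\Re^n_+\mid x'J\le V(x)\text{ for all }x\in\Re^n_+\}.$$

Every $J\in C$ satisfies $J\le J_R^*\le\hat J$, and satisfies (8) by (7). Also $S_p\subset C$ for all $p$, by Prop. 2(b). Hence

$$\mathcal P=\{J\in C\mid J=T^cJ\}.\tag{10}$$

It remains to prove that every element of $C$ lies below an element of $\mathcal P$.

Separating the first stage in (3), we obtain

$$V(x)=\inf_\nu\big[x'b_\nu+V(A_\nu'x)\big]=\inf_\nu\max_{J\in C}x'T_\nu J=\max_{J\in C}x'TJ.\tag{11}$$

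The last step is the minimax theorem. It applies because $C$ is compact and convex, the pairs $(b_\nu,A_\nu)$ form a convex set, and $x'T_\nu J$ is affine in each argument.

Equation (11) implies $TC\subset C$. The set $TC-\Re^n_+$ is closed, and it is convex because $T$ is concave. Its support function equals $V$ on $\Re^n_+$, by (11), and $+\infty$ elsewhere. It therefore contains $C$. Thus each element of $C$ lies below the image under $T$ of an element of $C$.

Fix $J\in C$. By iteration there are $J_k\in C$ with $J\le T^{kc}J_k$. Pass to a subsequence along which $J_k\to J_\infty\in C$. For $\eta\in(0,1)$, let

$$J^\eta=(1-\eta)J_\infty+\eta\kappa\hat J.$$

This vector belongs to $C$ by Prop. 2(b),(c), and it is positive on $X_+$. Since all $J_k$ vanish outside $X_+$, we have $J^\eta\ge(1-\eta)J_k$ for all large $k$ in the subsequence. For these $k$, (5) gives

$$T^{kc}J^\eta\ge(1-\eta)T^{kc}J_k\ge(1-\eta)J.$$

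By Prop. 3, the left side converges to $\Lambda J^\eta$, which belongs to $\mathcal P$ by (10). The set $\mathcal P$ is compact, so letting $\eta\downarrow0$ yields an element of $\mathcal P$ above $J$.

(b) From (10) and $TC\subset C$ we get $T\mathcal P\subset\mathcal P$. Equality holds since $T^c$ is the identity on $\mathcal P$. For each $i$ there is then $J\in\mathcal P$ with $J_R^*(i)=(TJ)(i)\le(TJ_R^*)(i)$. ∎

## IV. Case of Nonrandomized Policies

Without randomization the mixing argument is unavailable, and Example 2 below shows that the envelope formula fails. We first bound the resulting discrepancy, and then show that it disappears under the lower limit criterion.

### A. Stationary Policies

Call a communicating class of $A_\mu$ *critical* if its diagonal block has spectral radius 1 and $b_\mu$ vanishes on it. Let $d$ be the largest period of a critical class over all nonrandomized rules $\mu$, with $d=1$ if there are none.

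We always have $d\le n$. We have $d=1$ if, for example, $A_{ii}(u)>0$ whenever $b(i,u)=0$. Passing to the reduced model does not increase $d$.

For $\alpha\in(0,1)$, define the possibly infinite Abel mean

$$M_\mu(\alpha)=(1-\alpha)\sum_{k\ge0}\alpha^kT_\mu^k\bar J=\sum_{k\ge0}\alpha^kA_\mu^k\big((1-\alpha)\bar J+\alpha b_\mu\big).\tag{12}$$

**Proposition 5 (Peak Cost and Mean Cost).** *Let Assumptions 1–3 hold, and suppose that $M_\mu(\alpha)$ is bounded along a sequence $\alpha\uparrow1$. Then $T_\mu^N\bar J$ is bounded and has a Cesàro limit $M_\mu$. Moreover, $M_\mu(\alpha)\to M_\mu$ and $J_\mu\le dM_\mu$.*

*Proof.* Write $A=A_\mu$, $b=b_\mu$, and $G(\alpha)=\sum_k\alpha^kA^k$. By (12), $\sum_kA^kb$ is finite, and $(1-\alpha)G(\alpha)(\bar J+b)$ is bounded along the sequence. By (6), $\omega\le\sum_{l<n}A^l(\bar J+b)$. Hence $(1-\alpha)G(\alpha)$ is bounded along the sequence.

It follows that $A$ has spectral radius at most 1. Since $|(I-zA)^{-1}|\le G(|z|)$ entrywise for $|z|<1$, all eigenvalues of modulus 1 are semisimple. So the powers of $A$ are bounded.

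A class with spectral radius 1 is critical, since otherwise $\sum_kA^kb$ would diverge. No path joins two different critical classes, since otherwise an entry of $G(\alpha)$ would grow at least like $(1-\alpha)^{-2}$.

Let $A_0$ be obtained from $A$ by setting to zero the rows and columns of all critical classes. For a critical class $K$, define $A_K$ in the same way but keeping $K$. Sorting paths by the critical class that they meet gives

$$A^N=A_0^N+\sum_K(A_K^N-A_0^N),\qquad N\ge1,$$

and $A_0^N\to0$.

If $K$ has period $\sigma$, the powers of $A_K$ are bounded and its eigenvalues of modulus 1 are $\sigma$th roots of unity. So $A_K^N$ converges along each residue class modulo $\sigma$. The $\sigma$ limits are nonnegative, so each is at most $\sigma\le d$ times their mean. Summing over $K$ and adding $\sum_kA^kb$ gives the Cesàro limit and the bound on $J_\mu$. Finally, Cesàro convergence implies Abel convergence to the same limit. ∎

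### B. Main Results

**Proposition 6 (Enclosure Between Two Solutions).** *Let Assumptions 1–3 hold.*

*(a) The set $S_1$ has a greatest element $J^-$, which is a solution. For each $\epsilon>0$ there is a stationary nonrandomized policy with $J_\mu\le dJ^-+\epsilon e$.*

*(b) There is a solution $J^+$, joined to $J^-$ by a continuous curve of solutions, such that*

$$J^-\le J_R^*\le J^*\le J^+\le dJ^-.$$

*(c) If $d=1$, or if there are at most countably many solutions, then $J^*=J_R^*=J^-$. In particular, $J^*$ solves Bellman's equation.*

*(d) If VI converges from every vector of $\Re^n_+$, then $J_R^*=J^-$.*

*Without Assumption 3, the same statements hold with $S_1$, $J^-$, and $J^+$ taken from the reduced model and extended by zero.*

*Proof.* (a) Fix a contractive policy $\mu^0$. Consider a submodel $F$ with finitely many controls, including those of $\mu^0$, and let $T_F$ be its Bellman operator. The monotone mapping

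$$J\mapsto(1-\alpha)\bar J+\alpha T_FJ$$

preserves the order interval $[0,M_{\mu^0}(\alpha)]$, so it has a fixed point $J_\alpha$ there. These fixed points are bounded by $\sup_kT_{\mu^0}^k\bar J$, independently of $\alpha$ and $F$.

As in [6], choose a sequence $\alpha\uparrow1$ along which a single rule $\mu$ attains $T_FJ_\alpha$, and $J_\alpha$ converges to some $J_F$. Then $J_F=T_FJ_F$. Iterating the equation for $J_\alpha$ gives $M_\mu(\alpha)\le J_\alpha$, so Prop. 5 yields

$$M_\mu\le J_F,\qquad J_\mu\le dJ_F.\tag{13}$$

If $y$ is a free cycle of length 1 that uses only controls of $F$, then

$$y'J_\alpha\le(1-\alpha)y'\bar J+\alpha\,y'J_\alpha.$$

Hence $y'J_F\le y'\bar J$.

Order the finite submodels by inclusion, and let $J^-$ be a cluster point of the bounded net $\{J_F\}$. We always have $J_F\ge TJ_F$, and for each rule $\mu$ we eventually have $J_F\le T_\mu J_F$. Thus $J^-=TJ^-$. Each free cycle uses finitely many controls, so $J^-\in S_1$.

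For every $\epsilon>0$, some $F$ has $J_F\le J^-+(\epsilon/d)e$. Then (13) gives the required policy. By Prop. 2(b), it also shows that every $J\in S_1$ satisfies $J\le J^-+(\epsilon/d)e$. So $J^-$ is the greatest element of $S_1$.

(b) The inequality $J^-\le J_R^*$ follows from Prop. 2(b). For $1\le s\le d$, (5) shows that $T^k(sJ^-)$ is nonincreasing in $k$. Its limit $J^{(s)}$ is a solution, with $J^{(1)}=J^-$ and

$$J^{(s)}\le J^{(t)}\le(t/s)J^{(s)},\qquad s\le t.$$

Thus $s\mapsto J^{(s)}$ is continuous, and $J^+=J^{(d)}$ satisfies $J^+\le dJ^-$.

Take $\mu$ as in (a). Use $k$ rules that attain $T^kJ_\mu$, followed by $\mu$ forever. This gives

$$J^*\le T^kJ_\mu\le T^k(dJ^-+\epsilon e).$$

Letting $\epsilon\downarrow0$ and then $k\to\infty$, we obtain $J^*\le J^+$.

(c) In either case the curve in (b) is constant.

(d) Apply Prop. 4(a) with $c=1$.

The last assertion follows from the reduction of Section II-A. ∎

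The next two examples show that the factor $d$ cannot be lowered, and that randomization is essential in Prop. 4.

**Example 1 (Sharpness of the Enclosure).** Let the states $1,\ldots,d$ form a deterministic cycle, and let an additional state 0 move to each of them with probability $1/d$. These moves have $b=0$. Every state may also terminate at cost 1, and $\bar J=e_1$.

Here $J^*=J_R^*$ equals 1 on the cycle and $1/d$ at state 0. The solutions are the vectors $se$ with $0\le s\le1$. So the nearest solutions below and above $J^*$ are $e/d$ and $e$, whose ratio is $d=n-1$.

A periodic solution takes arbitrary values in $[0,1]$ on the cycle, and their mean at state 0. The boundary condition reads $J(1)+\cdots+J(d)\le1$. The upper envelope of this simplex is $J_R^*$, as Prop. 4 asserts.

**Example 2 (The Operator $T$ Does Not Determine $J^*$).** Consider states $0,\ldots,5$ with the following moves, all with $b=0$.

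- State 0 moves to 1 or 2, each with probability $1/2$.
- State 1 moves to 3 or 4, and state 2 moves to 3 or 5, each with probability $1/2$.
- At state 3 we choose between moving to 4 and moving to 5.
- States 4 and 5 move to each other.

Every state may also terminate at cost 1, and $\bar J=e_4$.

The cost of a policy is 1 minus the smaller of the two masses that circulate forever between states 4 and 5. Thus $J^*(3)=J^*(4)=J^*(5)=1$ and $J^*(1)=J^*(2)=1/2$. From state 0, two masses of $1/4$ enter the cycle in opposite phases, and a mass of $1/2$ reaches state 3. Only a randomized rule can split the latter, so

$$J^*(0)=3/4,\qquad J_R^*(0)=1/2.$$

The model and its convexification have the same $T$ and $\bar J$, but different optimal costs. Moreover, $(TJ^*)(0)=1/2$ and $(TJ^*)(1)=1$, so neither $J^*\le TJ^*$ nor $J^*\ge TJ^*$ holds.

### C. The Lower Limit Criterion

Let $J_*$ be defined like $J^*$, with $\liminf$ in place of $\limsup$. The results of [1] are insensitive to this change, but the structure of the optimal cost is not.

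**Proposition 7 (Lower Envelope of One Orbit).** *Let Assumptions 1 and 2 hold, and let $\bar J>0$. There is a vector $\xi\in\Re^n_+$ with $T^c\xi=\xi$ such that*

$$J_*=\min_{0\le r<c}T^r\xi.$$

*Randomized policies do not achieve a smaller cost. Furthermore, $J_*\ge TJ_*$, with equality if VI converges from every vector of $\Re^n_+$.*

*Proof.* By Prop. 3, the monotone mapping $J\mapsto(1-\alpha)\bar J+\alpha\Lambda J$ preserves the order interval between $(1-\alpha)\bar J$ and $(1-\alpha)\bar J+\alpha\hat J$. Tarski's theorem gives a fixed point

$$J_\alpha=(1-\alpha)\bar J+\alpha\Lambda J_\alpha.\tag{14}$$

Let $\xi$ be a limit point of $J_\alpha$ as $\alpha\uparrow1$. Since $J_\alpha-\Lambda J_\alpha\to0$, we have $T^c\xi=\xi$.

We first prove the lower bound. Consider a randomized trajectory from $x$ whose lower limit cost is finite, so that $\sum_kg_k<\infty$. Choose times $N_j$ that attain the lower limit. Since $\bar J>0$, we may assume that $x_{N_j}\to y$. We may also assume that all $N_j$ have the same residue $r$ modulo $c$, and that $N_{j+1}-N_j\to\infty$.

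Applying (4) to $J_\alpha$ between times $N_j$ and $N_{j+1}$, and taking limits, gives $y'\Lambda J_\alpha\le y'J_\alpha$. By (14), $y'J_\alpha\le y'\bar J$, and hence $y'\xi\le y'\bar J$. Since $T^{N_j}\xi=T^r\xi$, another application of (4) gives

$$x'T^r\xi\le\sum_kg_k+y'\xi\le\sum_kg_k+y'\bar J.$$

The right side is the lower limit cost of the trajectory.

For the upper bound, we claim that for each $x\in\Re^n_+$ and $\epsilon>0$ there is a nonrandomized trajectory from $x$, of some finite length $N\ge0$, with

$$\sum_{k<N}g_k+\max\{x_N'\bar J,\ x_N'\xi\}\le x'\xi+\epsilon.\tag{15}$$

Given $\eta\in(0,1)$, choose $\alpha$ with $|J_\alpha-\xi|\le\eta\bar J$. Then choose $k\ge1$ with

$$T^{kc}J_\alpha\le\Lambda J_\alpha+\eta(1-\alpha)\bar J.$$

Let $\Theta$ be a composition of $kc$ mappings $T_\mu$ with $\Theta J_\alpha=T^{kc}J_\alpha$. By (14),

$$J_\alpha\ge(1-\alpha)(1-\eta)\bar J+\alpha\Theta J_\alpha.$$

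Put $s_m=x'\Theta^mJ_\alpha$ and $t_m=x'\Theta^m\bar J$. Since $\Theta^m$ is affine with nonnegative coefficients,

$$s_m\ge(1-\alpha)(1-\eta)t_m+\alpha s_{m+1}.$$

If $s_m\le s_0$ and $(1-\eta)t_m>s_0+\eta$, this implies $s_{m+1}\le s_m-\eta(1-\alpha)/\alpha$. As $s_m\ge0$, there is a first $m$ with $(1-\eta)t_m\le s_0+\eta$, and for this $m$ we have $s_m\le s_0$. Therefore

$$t_m\le\frac{s_0+\eta}{1-\eta},\qquad x'\Theta^m\xi\le s_0+\eta t_m,\qquad s_0\le x'\xi+\eta\,x'\bar J.$$

In view of (2), this proves (15) for sufficiently small $\eta$.

Now start from $e_i$ with $r$ rules that attain $T^r\xi$. Then alternate forever between a segment satisfying (15), with tolerance $\epsilon2^{-j}$ the $j$th time, and $c$ rules that attain $T^c\xi=\xi$. At the end of each segment of the first kind, the finite horizon cost is at most $(T^r\xi)(i)+\epsilon$. This proves the formula, for both classes of policies.

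Finally, $TJ_*\le T^{r+1}\xi$ for every $r$, so $TJ_*\le J_*$. If VI always converges, we may take $c=1$, and then $J_*=\xi=T\xi$. ∎

## V. Computational Methods

We return to the upper limit criterion. Throughout this section the control sets are finite, and $b$, $A$, and $\bar J$ are rational and given explicitly.

### A. A Linear Program

Consider the following constraints on variables $J_r,h_r\in\Re^n_+$ and $\theta_r\ge0$, indexed by $r\in\mathbb Z_p$:

$$\begin{aligned}
&J_r(i)\le b(i,u)+\sum_jA_{ij}(u)J_{r+1}(j)&&\text{for all }i,u,\\
&[r=0]J_0(i)+h_r(i)\le\theta_r\bar J(i)+\sum_jA_{ij}(u)h_{r+1}(j)&&\text{if }b(i,u)=0,\\
&\sum_r\theta_r\le1.
\end{aligned}\tag{16}$$

One may view $\theta$ as an adversary's distribution over the residues of the horizon modulo $p$.

**Proposition 8 (Exact Computation).** *Let Assumption 1 hold, and replace the model by its reduced form.*

*(a) For $p=c$, the maximum of $J_0(i)$ subject to (16) is $J_R^*(i)$. Thus $J_R^*$ is rational, and is computable in time $e^{O(\sqrt{n\log n})}$ times a polynomial in the input size.*

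*(b) For $p=1$, the maximum is $J^-(i)$. Thus $J^*$ and $J_R^*$ can be approximated within a factor $d\le n$ in polynomial time.*

*Proof.* The first line of (16) can be satisfied for a given $J_0$ exactly when $J_0\le T^pJ_0$.

Free cycles are the sequences $y_r(i)=\sum_uf_r(i,u)$, where $f_r(i,u)\ge0$ is defined for controls with $b(i,u)=0$ and satisfies

$$\sum_{i,u}f_r(i,u)A_{ij}(u)\le y_{r+1}(j).$$

By homogeneity, (8) says that the supremum of $y_0'J_0$, subject to these constraints and to $y_r'\bar J\le1$ for all $r$, is at most 1. Linear programming duality, with multipliers $h_{r+1}(j)$ and $\theta_r$, turns this into the last two lines of (16). So the feasible vectors $J_0$ form $S_p$, and Props. 4 and 6 identify the maxima.

The reduced model is found in polynomial time, by repeatedly removing states that violate the definition of a costless set. The vector $\hat J$ is obtained by linear programming [1]. The maximal end components and their periods are found by standard polynomial graph algorithms [19]. The time bound now follows from the bound on $c$. ∎

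### B. Complexity

Unlike $\hat J$, the vector $J_R^*$ cannot be computed exactly in polynomial time. This follows from the next proposition and the time hierarchy theorem.

**Proposition 9 (EXPTIME-Completeness).** *Given a finite rational model satisfying Assumption 1, a state $i$, and a rational number $q$, it is EXPTIME-complete to decide whether $J_R^*(i)\le q$. Hardness holds already for multiplicative cost SSP problems with positive rational factors $h$.*

*Proof.* Membership follows from Prop. 8. For hardness, we express an exponentially long computation as a chain of linear inequalities, make the chain periodic, and realize it by a model.

*Step 1: A piecewise linear recursion.* We use the theorem of Siegelmann and Sontag [21]. Every Turing machine is simulated, with linear time overhead, by iterating a fixed rational affine mapping followed by clipping of each component to $[0,1]$. The input enters only through a rational initial vector, computable in polynomial time. One component can be arranged to equal 0 until the machine has accepted, and 1 afterwards.

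Clipping a scalar $a$ gives $\max\{0,a\}-\max\{0,a-1\}$, so by doubling the dimension we obtain the following form. For each language in EXPTIME there are fixed rational $D,w,f,B$ such that, from an input, one computes in polynomial time a vector $z_0$ and a polynomially bounded integer $\ell\ge1$ with two properties. First, the sequence

$$z_k=\max\{0,\ Dz_{k-1}+w\}\tag{17}$$

satisfies $0\le z_k\le Be$. Second, for every $N\ge2^\ell$, the input is accepted if and only if $f'z_N\ge1$.

We take $N=p_1\cdots p_\ell$, the product of the first $\ell$ primes.

*Step 2: A chain of linear inequalities.* We enforce the maximum in (17) by complementary slackness. Choose a rational $\beta\in(0,1/2]$ with $\beta\sum_{i,j}|D_{ij}|\le1/4$. For $k=1,\ldots,N$, introduce vectors $z_k,\lambda_k$ and a scalar $\gamma_k$, and set $\lambda_{N+1}=0$, $\gamma_{N+1}=0$. Impose

$$\begin{aligned}
&0\le z_k\le Be,\qquad z_k\ge Dz_{k-1}+w,\\
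&0\le\lambda_k\le2e,\qquad\lambda_k\le e+\beta D'\lambda_{k+1},\\
&\gamma_k=e'z_k-w'\lambda_k+\beta\gamma_{k+1},\\
&\gamma_1\le\lambda_1'Dz_0,\qquad f'z_N\ge1.
\end{aligned}\tag{18}$$

These constraints are linear, since $z_0$ is given. By telescoping,

$$\gamma_1-\lambda_1'Dz_0=\sum_{k=1}^N\beta^{k-1}\Big[\lambda_k'(z_k-Dz_{k-1}-w)+(e+\beta D'\lambda_{k+1}-\lambda_k)'z_k\Big].$$

For a feasible point, every product on the right is nonnegative, so all of them vanish. In each component the two multipliers sum to at least $1/2$. Hence one of the two lower bounds on that component of $z_k$ is tight, and (17) holds.

Conversely, given the sequence (17), define backwards

$$\lambda_k(i)=[z_k(i)>0]\,\big(1+\beta(D'\lambda_{k+1})(i)\big),$$

and define $\gamma_k$ by its recursion. All products then vanish, and all constraints other than $f'z_N\ge1$ hold. Thus (18) is feasible if and only if the input is accepted.

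The $\gamma_k$ are bounded by a constant, so after an affine rescaling we may regard $v_k=(z_k,\lambda_k,\gamma_k)$ as a point of a unit cube. The system then has three groups of affine inequalities: initial ones $\psi(v_1)\le0$, final ones $\psi(v_N)\le0$, and transition ones $\psi(v_{k-1},v_k)\le0$, the same for each $k=2,\ldots,N$.

*Step 3: A periodic system.* We count with residues modulo primes, a device of Stockmeyer and Meyer [22]. Let $K>0$ bound all the functions $\psi$ on their cubes. Add a variable $s_k\in[0,1]$, and impose for all integers $k$:

$$\begin{aligned}
&s_k\le[k\equiv1\bmod p_j]&&(j=1,\ldots,\ell),\\
&\psi(v_{k-1},v_k)\le Ks_k&&(\text{transition}),\\
&\psi(v_k)\le K\sum_j[k\not\equiv1\bmod p_j]&&(\text{initial}),\\
&\psi(v_k)\le K\sum_j[k\not\equiv0\bmod p_j]&&(\text{final}).
\end{aligned}$$

The initial and final constraints are active only when $k\equiv1$ and $k\equiv0$ modulo $N$, respectively. The transition constraints can be relaxed only when $k\equiv1$ modulo $N$. So this system has an $N$-periodic solution if and only if (18) is feasible.

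Absorb $s_k$ into $v_k\in[0,1]^m$, and write the system as $M$ inequalities

$$F_a(k)=\sum_{l=1}^m\big(G_{al}v_k(l)+H_{al}v_{k-1}(l)\big)+\sum_{j=1}^\ell\chi_{aj}(k)\le0,\qquad a=0,\ldots,M-1,$$

where $\chi_{aj}$ has period $p_j$. Let $\Gamma$ be the infimum of $\limsup_k\max_aF_a(k)$ over all sequences in $[0,1]^m$.

Average any such sequence over shifts by multiples of $N$, and pass to a limit. This gives an $N$-periodic sequence whose value is no larger. By compactness, $\Gamma$ is attained by an $N$-periodic sequence. Hence the input is accepted if and only if $\Gamma\le0$.

*Step 4: The model.* We build $2m+\ell$ components with deterministic moves and $b=0$, and give each state a label.

- For each $j$, take a cycle of $Mp_j$ states. The state reached $kM+a$ steps after entry has label $\chi_{aj}(k)$.
- For each $l$, take two copies of a component with states $(\tau,t)$, where $\tau\in\{0,1\}$ and $0\le t<2M$. From $(\tau,t)$ we move to $(\tau,t+1)$, except that at $t=2M-1$ we choose between $(0,0)$ and $(1,0)$. States with $\tau=0$ have label 0. For $0\le a<M$, the states $(1,a)$ and $(1,M+a)$ have labels $G_{al}$ and $H_{al}$. One copy is entered at $(0,0)$ and the other at $(0,M)$.

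An initial state 0, with label 0, enters each component with probability $1/(2m+\ell)$.

At time $1+kM$, exactly one of the two copies for $l$ is at position $t=0$. Let $v_k(l)$ be the fraction of its mass with $\tau=1$. Randomized policies generate exactly the sequences $v_1,v_2,\ldots$ in $[0,1]^m$. For $k\ge1$, the expected label at time $1+kM+a$ is $F_a(k)/(2m+\ell)$.

Choose an integer $L$ greater than the absolute value of every label, and let $\bar J$ be the label plus $L$. To satisfy Assumption 1, add at each state a control that terminates at cost $2L$. This control never helps. Mass that terminates could instead continue under a fixed nonterminating rule, contributing less than $2L$ per unit to each later finite horizon cost, and the trajectories can be merged as in the proof of Prop. 4. Therefore

$$J_R^*(0)=L+\frac{\Gamma}{2m+\ell}.$$

The model is constructed in polynomial time, and $J_R^*(0)\le L$ if and only if the input is accepted.

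Finally, keep the transition probabilities, and use terminal cost $e$ with factors $h(i,u,j)=\bar J(j)/\bar J(i)$ and termination factor $2L/\bar J(i)$. This is a multiplicative cost SSP problem, in which every cost from state $i$ is the previous cost divided by $\bar J(i)$. ∎

## VI. Concluding Remarks

We have seen that, for randomized policies and under Assumptions 1 and 2, the Bellman operator and the terminal cost determine the optimal cost even when Bellman's equation fails. One must use the periodic points of the operator as well as its fixed points. For nonrandomized policies, Example 2 rules out any exact formula in terms of $T$ and $\bar J$ alone, and Prop. 6 bounds the discrepancy sharply in terms of $d$. Our treatment of the lower limit criterion requires $\bar J>0$, and we have not settled the case where $\bar J$ has zero components.

The results also apply to additive cost SSP problems with costs of both signs. Suppose that such a problem has compact control sets, continuous data, a proper policy, and a real vector $w$ with $w\le g_\mu+P_\mu w$ for all $\mu$. After subtracting a nonnegative multiple of $e$, we may assume $w<0$. The affine monotonic model

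$$A_\mu=P_\mu,\qquad b_\mu=g_\mu+P_\mu w-w,\qquad\bar J=-w$$

then satisfies Assumptions 1–3, and its finite horizon costs are those of the SSP problem minus $w$. The hardness result transfers as well: in Step 4, use transition costs $\bar J(j)-\bar J(i)$ and termination costs $2L-\bar J(i)$.
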